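\documentclass{revtex4}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\epf}{\hfill$\square$\medskip}

\begin{document}

\title{Replica Symmetry Breaking Branches of the Ising $p$-spin Model and their End Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
I study the replicon-stable solutions of the Parisi equations for the Ising $p$-spin model in zero field, with the breaking point $m$ kept as a free parameter. From perturbative and numerical evidence, Rizzo argued that the one-step (1RSB) branch continues past its marginal point into a full replica-symmetry-breaking (FRSB) branch only below a temperature $T_*$. I prove a global form of this scenario for every $p\ge3$. The temperature $T_*$ is unique. For $T\ge T_*$ every stable solution is 1RSB, whether or not it is close to the marginal one. For each $0<T<T_*$ a FRSB branch with two plateaus leaves the marginal point, and it converges at some $m_{end}(T)>0$ to a FRSB solution without the first plateau. The ratio $T/m_{end}$ is bounded and is never below the dynamical temperature $T_d$. As $p\to\infty$, $T_*/T_d\to2-\sqrt2$. The proofs are analytic, apart from two numerical inequalities between explicit Gaussian integrals. Further branches below $T_*$ are not excluded, and no statement about the dynamics is proved.
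\end{abstract}
\maketitle

\section{Introduction}

In mean-field spin glasses with a discontinuous transition, the replica method is believed to describe more than equilibrium. A 1RSB solution with breaking point $m=1$ appears at the dynamical temperature $T_d$ \cite{KT87}. Below $T_d$ there is a branch of solutions labeled by $m$, from which one computes the complexity of the metastable states \cite{Monasson95}. In the spherical $p$-spin model, the member of this branch with vanishing replicon eigenvalue gives the asymptotic energy and the effective temperature $T/m$ of the aging dynamics \cite{CK93}. One therefore wants to know how far the branch extends.

With Ising spins the question is harder, because the 1RSB solution can give way to a FRSB one, as it does in equilibrium at the Gardner temperature $T_G$ \cite{Gardner85}. It was proposed in \cite{MRT03} that a FRSB branch follows the marginal point $m_G(T)$ at every $T<T_d$, while a different continuation was found in \cite{CLR05}. Rizzo \cite{Rizzo13} observed that a small continuous piece of the Parisi function $q(x)$ must sit at $x=\lambda$, where $\lambda$ is the parameter exponent of the marginal solution. This requires $\lambda>m_G$, which fails near $T_d$ and holds at $T_G$. He deduced that $\lambda=m_G$ at some intermediate temperature $T_*$. For $p$ close to $2$, and numerically for $p=3$, he found below $T_*$ a FRSB branch with two plateaus, which stops when the first plateau shrinks to zero. The same picture was later obtained for hard spheres in high dimension \cite{CKPUZ14}.

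That argument is an expansion around the marginal solution. It does not say whether $\lambda-m_G$ changes sign only once. It does not exclude, above $T_*$, solutions with more steps of replica symmetry breaking at a finite distance from the 1RSB one. Nor does it control the branch away from its starting point.

The rigorous theory has so far dealt with minimizers of the Parisi functional. The free energy is its minimum \cite{Talagrand06,Panchenko14}, and the minimizer is unique \cite{AC15b}. Lopatto \cite{Lopatto26} proved FRSB throughout the glass phase of the Sherrington-Kirkpatrick (SK) model; see also \cite{Chen26}. The closest work is that of Zhou \cite{Zhou26}, who established Gardner's equilibrium phase diagram for every integer $p\ge3$. Pei \cite{Pei26} analyzed, mainly for the SK model, the constrained minimizers in which $m$ is pushed {\it above} its equilibrium value. The marginal solution at $T_*$ and the end point of the FRSB branch lie on the other side of equilibrium, and they solve neither minimization problem. As far as I know, none of the predictions about them has been proved.

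In this paper I obtain the following results for the replicon-stable solutions of the Ising $p$-spin model in zero field, for every $p\ge3$:
\begin{itemize}
\item The temperature $T_*$ exists and is unique, and $2-\sqrt2<m_G(T_*)<2/3$.
\item For $T\ge T_*$ all stable solutions are 1RSB. Hence there is none at all with $m<m_G(T)$.
\item For every $0<T<T_*$ a FRSB branch starts at the marginal point. It can be followed in a unique way until its first plateau vanishes, and this does happen, at a value $m_{end}(T)>0$.
\item The ratio $T/m_{end}(T)$ is bounded and is at least $T_d$. For large $p$ it is asymptotic to $T_d$ uniformly in $T$, and $T_*/T_d\to2-\sqrt2$.
\end{itemize}

Section \ref{results} states the results precisely. Sections \ref{ineq} and \ref{line} collect estimates on the Parisi equations and on the marginal line. Section \ref{onset} determines the possible shapes of $q(x)$. The statements about $T_*$ are proved in section \ref{tstar}, and the branch is constructed in section \ref{branch}. Section \ref{concl} lists what remains open.

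\section{1RSB and FRSB Solutions at Fixed Breaking Point}
\label{results}

\subsection{Stable solutions}

The model has $n$ Ising spins and independent Gaussian $p$-body couplings of variance $p!/(2n^{p-1})$. Its Parisi equations make sense for real $p$, and I assume only $p\ge3$ and $T>0$. Put
\begin{equation}
\theta=\frac1{p-1},\qquad \kappa=1-\theta,\qquad \bar t=\frac{p}{2T^2},\qquad Q(t)=(t/\bar t\,)^\theta .
\end{equation}
Overlaps will be labeled by the variance $t$ of the cavity field, through $q=Q(t)$.

An {\it order parameter} with breaking point $m\in(0,1)$ is a nondecreasing right-continuous function $x(t)$ on $[0,\bar t\,]$, equal to $m$ near $0$, with $x(\bar t)=1$. It is the inverse of a Parisi function $q(x)$ that vanishes for $x<m$. Let $t_0$ and $t_1$ be the smallest and largest points of $\supp dx$. Order parameters carry the $L^1$ topology.

Dots denote $t$-derivatives and primes denote derivatives in the field $h$. The functions $f$ and $P$ solve
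\begin{equation}
\dot f=-\tfrac12\,(f''+xf'^2),\quad f(\bar t,h)=\ln\cosh h,\qquad
\dot P=\tfrac12P''-x\,(f'P)',
\label{parisi}
\end{equation}
with $P(0,\cdot)$ the unit mass at the origin. Write
\begin{equation}
B=f',\qquad C=f'',\qquad \Gamma(t)=\int PB^2\,dh,\qquad D(t)=\int PC^2\,dh .
\end{equation}
A {\it stable solution} at $(T,m)$ is an order parameter such that
\begin{equation}
\Gamma(t)=Q(t)\quad\mbox{and}\quad D(t)\le\dot Q(t)\qquad\mbox{for all } t\in\supp dx .
\label{sol}
\end{equation}
The first condition is the equation of state and the second says that the replicon is nonnegative. No stationarity with respect to $m$ is imposed. No ansatz is made either, so any number of steps and continuous pieces is allowed.

A stable solution is 1RSB if $t_0=t_1$. It is marginal if $D(t_0)=\dot Q(t_0)$. Define
\begin{equation}
\lambda(t)=\frac{\int PC'^2\,dh+\kappa D/t}{2\int PC^3\,dh}.
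\label{lambda}
\end{equation}
On a marginal 1RSB solution, $\lambda(t_0)$ is the parameter exponent $w_2/w_1$ of \cite{Rizzo13}.

\subsection{The temperature $T_*$ and the absence of FRSB above it}

\begin{theorem}
\label{th1}
Let $p\ge3$. There are a temperature $T_d$ and a smooth increasing bijection $m_G:(0,T_d)\to(0,1)$ with the following properties.

(a) A stable 1RSB solution at $(T,m)$ exists if and only if $T<T_d$ and $m\ge m_G(T)$. It is unique, and it is marginal if and only if $m=m_G(T)$.

(b) Along the marginal line, $\lambda-m_G$ vanishes at exactly one temperature $T_*\in(0,T_d)$. It is negative above $T_*$ and positive below. The value $m_*=m_G(T_*)$ satisfies $2-\sqrt2<m_*<2/3$.
\end{theorem}

The local criterion $\lambda>m_G$ turns out to decide the global question.

\begin{theorem}
\label{th2}
Let $p\ge3$ and $T\ge T_*$. Then every stable solution, with any breaking point, is 1RSB.
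\end{theorem}

Together, Theorems \ref{th1} and \ref{th2} list all stable solutions for $T\ge T_*$.

\subsection{The FRSB branch below $T_*$}

\begin{theorem}
\label{th3}
Let $p\ge3$ and $0<T<T_*$.

(a) A stable solution that is not 1RSB is FRSB, in the following sense. One has $\supp dx=[t_0,t_1]$, and $x$ is smooth with $\dot x>0$ on $[t_0,t_1)$. The values $x_p=x(t_0)$ and $x_P=x(t_1-)$ satisfy $m\le x_p<x_P<2/3$.

(b) There are a number $m_{end}(T)\in(0,m_G)$ and a continuous family $x^{(m)}$ of stable solutions, $m_{end}\le m\le m_G$, such that:
\begin{itemize}
\item $x^{(m_G)}$ is the marginal 1RSB solution;
\item $x^{(m)}$ is FRSB with $x_p>m$ for $m_{end}<m<m_G$;
\item $x^{(m_{end})}$ is FRSB with $x_p=m_{end}$, and $x_p-m\to0$ as $m\downarrow m_{end}$.
\end{itemize}
These properties determine $m_{end}$ and the family.

(c) Among all stable solutions at temperature $T$ there is a smallest breaking point. Every solution that attains it is FRSB with $x_p=m$.
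\end{theorem}

In terms of $q(x)$, the two plateaus are $(m,x_p)$ and $(x_P,1)$.

For the equilibrium solution and integer $p$, the connectedness of the support in (a) is a theorem of Zhou \cite{Zhou26}. That proof also works from the conditions (\ref{sol}), so I do not claim connectedness as new. I derive it in section \ref{onset} by another route, which covers real $p$ and supplies the inequalities needed for the other statements.

\subsection{The end point and off-equilibrium dynamics}

Set $m_{end}(T)=m_G(T)$ for $T_*\le T<T_d$. Let $A_p>0$ solve $A_pe^{A_p}=(p-2)^2/(2\pi)$.

\begin{theorem}
\label{th4}
Let $p\ge3$ and $0<T<T_d$. Every stable solution has $m>T\sqrt{2A_p/p}$, and for each $m\in(T/T_d,1)$ there is exactly one stable solution. Moreover
\begin{equation}
T_d\le\frac{T}{m_{end}(T)}<\sqrt{\frac{p}{2A_p}} .
\label{teff}
\end{equation}
As $p\to\infty$ the ratio of the two bounds tends to $1$, and both $m_*$ and $T_*/T_d$ tend to $2-\sqrt2$.
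\end{theorem}

For $p=3$ the numerical values of \cite{Rizzo13} are $T_d=0.6816$, $T_*=0.5012$ and $m_*=0.618$, with $T/m_{end}\approx0.82$ below $T_*$. They agree with these bounds.

The dynamical scenario of \cite{Rizzo13} assumes that aging is described by the solution at $m_{end}(T)$. I do not test this assumption. If it holds, Theorem \ref{th1} says that aging changes character at a single temperature, and (\ref{teff}) bounds the largest effective temperature.

\section{Inequalities for the Parisi Equations}
\label{ineq}

I use three standard facts \cite{AC15a,AC15b,JT17}. They concern only eqs.~(\ref{parisi}), so they hold for real $p$.

(F1) The function $f$ is even, $f-\ln\cosh h$ is bounded, $|B|\le1$ and $0<C\le1$. All $h$-derivatives of $f$ are continuous and bounded, uniformly in $x$. They, $\Gamma$ and $D$ depend continuously on $x$ in the uniform norm.

(F2) The $P$-average of a polynomial in $B,C,C',\dots$ has one-sided $t$-derivatives $I_0+x(t\pm)I_1$, where $I_0$ and $I_1$ are averages of the same kind. In particular $\dot\Gamma=D$ and $\dot D=\int P(C'^2-2xC^3)$. Where $x$ is differentiable,
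\begin{equation}
\ddot D=D_2-2\dot x\int PC^3,\qquad D_2\equiv\int P\,(C''^2-12xCC'^2+6x^2C^4).
\label{D2}
\end{equation}

(F3) The functional $\mathcal F[x]=f(0,0)-\frac12\int_0^{\bar t}xQ\,dt$ is strictly convex. Its derivative in the direction $\tilde x-x$ is $\frac12\int_0^{\bar t}(\Gamma-Q)(\tilde x-x)\,dt$.

\medskip
Fix any order parameter and any $t>0$. At a jump, the symbol $x$ may stand for either of $x(t\pm)$. Following \cite{Lopatto26}, introduce
\begin{equation}
b=xB,\quad c=xC,\quad z=-\frac{C'}{2C},\quad k=z-b,\quad y=k',\quad
N=b-\frac{P'}P,\quad a=N-\frac ht,\quad L=N+k .
\end{equation}
Thus $b'=c$, $c'=-2zc$ and $z'=y+c$. Let $c_0$ and $y_0$ be the values at $h=0$, and put
\begin{equation}
\epsilon=\frac{y_0}{c_0},\qquad Z=tc_0,\qquad r=\frac{tD}\Gamma,\qquad \ell=-\frac{t\dot D}D .
\end{equation}
Where $\Gamma=Q$, the stability condition reads $r\le\theta$. By (\ref{lambda}), $\kappa-\ell$ has the sign of $\lambda-x$. From now on, signs and monotonicity in $h$ refer to $h>0$.

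\begin{lemma}
\label{shape}
One has $y\ge0$, $-2zy\le y'\le zy$, $a'\ge0$ and $a''\le0$. Moreover $a/B$ is nondecreasing.
\end{lemma}

Inequalities of the first kind, and their proof by the maximum principle, come from \cite{Lopatto26,Chen26}. The monotonicity of $a/B$ is the additional ingredient behind Theorem \ref{th2}.

\medskip
\pf The function $C$ and each of its derivatives obey a linear equation with bounded drift and potential. The source is quadratic in lower derivatives of $C$. The Feynman-Kac formula and induction give $C\asymp\cosh^{-2}h$ and $|\partial_h^jC|\le K_jC$. So $z$ and its derivatives are bounded. Girsanov's formula gives
\begin{equation}
P(t,h)\propto\gamma_t(h)\,e^{xf(t,h)}\;\mathbb E\exp\Big[-\int_0^t f\big(s,sh/t+\omega_s\big)\,dx(s)\Big],
\label{girs}
\end{equation}
where $\gamma_t$ is the centered Gaussian density of variance $t$ and $\omega$ is a Brownian bridge on $[0,t]$. So $a$ and its derivatives are bounded too. By (F1) and (\ref{girs}) we may approximate $x$ by step functions with the same values $x(t\pm)$. It therefore suffices to treat step functions.

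On a step let $\mathcal M=-\partial_t-\frac12\partial_h^2-(b-2z)\partial_h$. It obeys
\[
\mathcal M(FG)=F\mathcal MG+G\mathcal MF-F'G',\qquad \mathcal MF'=(\mathcal MF)'-(2y+c)F' .
\]
Starting from $\mathcal MB=2zC$ one finds $\mathcal Mz=\mathcal Mb=2zc$, and then
\begin{align}
\mathcal My&=-(2y+c)\,y,\label{My}\\
\mathcal M(zy-y')&=-(5y+c)(zy-y')+3zy^2,\nonumber\\
\mathcal M(y'+2zy)&=-(8y+4c)(y'+2zy)+12zy(y+c).\nonumber
\end{align}
All three quantities vanish where $x=1$, and the last two vanish at $h=0$. Crossing a jump of size $j$ backwards adds $jC$, $3jzC$ and $0$ to them. The maximum principle gives first $y\ge0$, hence $z\ge b\ge0$, and then the two bounds on $y'$.

Next let $\mathcal N=\partial_t-\frac12\partial_h^2+N\partial_h$. On a step $Pe^{-xf}$ solves the heat equation, so $\mathcal NN=0$. Therefore
\[
\mathcal Na=-a/t,\qquad\mathcal Na'=-(N'+1/t)\,a',\qquad\mathcal Na''=-3N'a'' .
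\]
On the first step $a=0$, and crossing a jump forwards adds $jB$ to $a$. Hence $a'\ge0$ and $a''\le0$.

Finally $\mathcal NB=\Omega B$, with $\Omega=(L+z)/(B/C)$. We have $(L+z)'=N'+2y+c$ and $(B/C)'=1+2zB/C$. It follows that
\[
(L+z)''\le z\,(L+z)',\qquad (B/C)''\ge2z\,(B/C)' .
\]
The ratio of the first derivatives is thus nonincreasing. So is $\Omega$, since $L+z$ and $B/C$ vanish at the origin. The function $\phi=a/B\ge0$ satisfies
\[
\mathcal N\phi'-\frac CB\,\phi''=-\Big[N'+\frac1t+\Omega-\Big(\frac CB\Big)'\Big]\phi'-\Omega'\phi .
\]
The bracket is positive and the source $-\Omega'\phi$ is nonnegative. The function $\phi'$ is bounded, vanishes at $h=0$ and is unchanged by jumps. Thus $\phi'\ge0$. \epf

Here are the consequences that will be used. Since $(y/c)'=(y'+2zy)/c\ge0$, the ratio $k/b$ is nondecreasing, with initial value $\epsilon$. Since $B$ is concave, $N/b$ is nondecreasing and $N\ge h/t\ge b/Z$. Since $c_0-c=2\int_0^bz\,db$, the ratio $(c_0-c)/b^2$ is nondecreasing and
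\begin{equation}
0\le c_0-c\le zb\le\frac{z^2}{1+\epsilon}.
\label{c0c}
\end{equation}

Consider now an order parameter with a single jump, from $m$ to $1$, at $t$. Just before the jump $P\propto\gamma_t\cosh^mh$, $z=\tanh h$, $c_0=m$ and $1/(1+\epsilon)=m$. With $M_j=\int\gamma_t\cosh^{m-2j}h\,dh$, the values of $\Gamma$ and $r$ there are
\begin{equation}
\hat q(m,t)=1-\frac{M_1}{M_0},\qquad\hat r(m,t)=\frac{tM_2}{M_0-M_1}.
\end{equation}
I use these functions for $0<m\le1$. The next lemma bounds the replicon of any order parameter by a 1RSB one.

\begin{lemma}
\label{comp}
If $1/(1+\epsilon)\le\mu\le1$, then $r\ge\hat r(\mu,Z/\mu)$.
\end{lemma}

\pf Let $w^2=c_0/\mu$, $\hat b=\mu w\tanh wh$, $\hat c=\hat b'$ and $\hat P=\gamma_t\cosh^\mu wh$. Because $(z'+z^2)'=y'+2zy\ge0$, we have $z'+z^2\ge c_0+y_0\ge w^2$. Hence $z\ge w\tanh wh$. So $c/\hat c$ is nonincreasing and starts from $1$, and the same holds for $\varphi=b/\hat b$. Consequently $P/\hat P$ is nonincreasing.

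Since $c^2$ decreases and $b^2$ increases, an integration by parts gives
\[
\frac rt\ge\frac{\int\hat Pc^2}{\int\hat Pb^2}
=\frac{\int\hat P\hat b^2(\varphi'^2+\hat\Omega\varphi^2)}{\int\hat P\hat b^2\varphi^2},
\qquad
\hat\Omega=-\frac{(\hat P\hat c)'}{\hat P\hat b}=\frac{2wh}{t\sinh2wh}+\frac{(2-\mu)w^2}{\cosh^2wh}.
\]
Both $\hat\Omega$ and $\varphi^2$ are nonincreasing, so they are positively correlated. The last quotient is therefore at least its value for $\varphi=1$, which is $\hat r(\mu,w^2t)/t$. \epf

\section{The Marginal 1RSB Line}
\label{line}

Put $\delta=\ln[(p-1)/2]\ge0$. Then $\kappa=1-\frac12e^{-\delta}$ is concave in $\delta$, and its tangent lines give
\begin{equation}
\kappa\le\tfrac12(1+\delta),\qquad\kappa<0.52+0.4\,\delta,\qquad\kappa<0.6+\tfrac27\,\delta .
\label{kap}
\end{equation}
Write $A=m^2t$, $d_m=-\partial_m\ln\hat r$ and $d_t=-2t\,\partial_t\ln\hat r$. Increasing $m$ moves weight to larger $|h|$, so $d_m>0$ and $\partial_m\hat q>0$.

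Let $tv$ be the mean of $h^2$ under the weight $\gamma_t\cosh^{m-4}h$. Comparison with the weights $\gamma_t$ and $\cosh^{-3}h$ gives
\begin{equation}
0<v<1,\qquad tv\le\pi^2/4-2<0.47 .
\label{v}
\end{equation}
We have
\begin{equation}
2t\,\partial_t\ln M_2=v-1,\qquad 2\,\partial_tM_j=(2j-m)^2M_j-(2j-m)(2j+1-m)M_{j+1}.
\label{rec}
\end{equation}
Therefore
\[
d_t=A-1-v+\hat r\,\big[(2-m)(3-m)-(1-m)(4-m)M_1/M_2\big].
\]
Since $\partial_tM_1<0$, the ratio $M_1/M_2$ lies between $1$ and $(3-m)/(2-m)$. This gives
\begin{equation}
A-1-v+\hat r\,\frac{m(3-m)}{2-m}\le d_t\le A-1+2\hat r .
\label{dt}
\end{equation}

\begin{lemma}
\label{marg}
There is a smooth function $t_G$ on $(0,1]$, with negative derivative, such that $\theta-\hat r(m,t)$ has the sign of $t-t_G(m)$. For $t\ge t_G(m)$,
\begin{equation}
A\ge1+2\delta,\qquad A\ge\tfrac74m+2\delta\ \mbox{ if } m\le\tfrac45,\qquad A\ge\tfrac94m+2\delta\ \mbox{ if } m\le\tfrac23 .
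\label{Abound}
\end{equation}
\end{lemma}

\pf {\it Step 1: $\hat r>1/2$ when $A\le1$.} We use $\cosh h\le e^{h^2/2}$. For $t\le1$,
\[
\hat r(m,t)\ge\hat r(1,t)\ge\frac{t\,(1+3t)^{-1/2}}{e^{t/2}-(1+t)^{-1/2}}>\frac12 .
\]
Indeed the denominator divided by $t$ is convex, equals $1$ at $t=0$, and is below $1$ at $t=1$.

For $t\ge1$ it suffices to take $m=t^{-1/2}$. Then $tM_2\ge1/(2m)$. From $\cosh^mh\le2^{1-m}\cosh mh$ and $\cosh mh\ge\cosh^{m^2}h$ we get $M_0-M_1\le2^{1-m}(e^{1/2}-m/\sqrt2)$. So
\[
\frac1{2\hat r}\le m\,2^{1-m}\big(e^{1/2}-m/\sqrt2\big).
\]
The right side is log-concave. At $m=3/4$ it is below $0.9976$ and its logarithmic derivative lies in $(0,0.008)$. It is therefore below $1$ on $(0,1]$.

{\it Step 2: $0<d_t\le A$ when $\hat r\le1/2$.} The upper bound follows from (\ref{dt}). Integrate it from the last earlier time at which $\hat r=1/2$, where $A>1$. This gives $\hat r\ge\frac12e^{-(A-1)/2}$, so $A-1\ge2-4\hat r$. Also $v<0.47m$, by (\ref{v}). Now (\ref{dt}) yields $d_t\ge m\,(2-\frac52\hat r-0.47)>0$.

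Since $\hat r\to0$ as $t\to\infty$, each level $\theta\le1/2$ is crossed once, and transversally. This defines $t_G$. Because $d_t\le A$, the value of $A$ grows by at least $2\delta$ between the levels $1/2$ and $\theta$. It remains to prove the last two bounds in (\ref{Abound}) for $\theta=1/2$.

{\it Step 3.} Lemma \ref{comp} gives $\hat r(m,t)\ge\hat r(\mu,mt/\mu)$ for $\mu\ge m$, so $m\,t_G(m)$ is nonincreasing. It is thus enough to know that
\begin{equation}
\hat r(4/5,35/16)>1/2,\qquad\hat r(2/3,27/8)>1/2 .
\label{num}
\end{equation}
The trapezoidal sums $\Sigma_j=\sum_{h\in\mathbb Z/2}e^{-h^2/2t}\cosh^{m-2j}h$ are as follows.
\begin{center}
\begin{tabular}{c|c|c|c|c}
$(m,t)$ & $\Sigma_0$ & $\Sigma_1$ & $\Sigma_2$ & $t\Sigma_2/(\Sigma_0-\Sigma_1)$\\ \hline
\ $(4/5,\,35/16)$\ &\ 16.326\ &\ 4.2486\ &\ 2.7738\ & 0.5024\\
$(2/3,\,27/8)$ & 22.901 & 4.3619 & 2.7959 & 0.5090
\end{tabular}
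\end{center}
Consider an integrand that is analytic and decaying in $|\mathrm{Im}\,h|\le1$, with $L^1$ norm at most $K$ on each horizontal line. The trapezoidal rule with step $1/2$ then has error at most $2K/(e^{4\pi}-1)$ \cite{TW14}. Here $K$ is at most $e^{1/(2t)}/\cos^41<15$ times the integral. So each $M_j$ is obtained with relative error below $2\times10^{-4}$, and (\ref{num}) follows. \epf

\noindent{\it Proof of Theorem \ref{th1}(a).} Stable 1RSB solutions correspond to the values $t\ge t_G(m)$ such that $T=\hat T(m,t)$, where $\hat T^2=p\,\hat q^{\,p-1}/(2t)$. With $s_j=M_j/M_0$, eq.~(\ref{rec}) gives, as in \cite{Zhou26},
\begin{equation}
\partial_t\hat q=s_2-\tfrac12(1-m)\big[4s_1-(4-m)s_2-ms_1^2\big].
\label{qt}
\end{equation}
The bracket is positive, so $t\,\partial_t\ln\hat q<\hat r$ for $m<1$. Hence $\hat T$ decreases strictly to $0$ on $t\ge t_G(m)$.

Since $\partial_m\hat T>0$, the function $\hat T(m,t_G(m))$ has positive derivative. It tends to $0$ as $m\to0$, because $t_G\ge m^{-2}$. Call $T_d$ its value at $m=1$, and $m_G$ its inverse. \epf

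\section{The Onset of FRSB and the Shape of the Solutions}
\label{onset}

This section shows that the slope $\dot x$ required by marginality is always positive, and that the support has no gaps. The order parameter is again arbitrary.

Let $\av{\cdot}$ and $\Cov$ refer to the probability on $h>0$ proportional to $PC^2$. Its logarithmic derivative is $-(L+3z)$. For odd $F$ put $\mathcal TF=(L+3z)F-F'$. Then $\av{\mathcal TF}=0$ and $\Cov(\mathcal TF,G)=\av{FG'}$ for even $G$. Define
\begin{equation}
\Phi=2z^2-c,\qquad G=\tfrac12(z^2+c),\qquad H=G-y,\qquad K=zL-G,\qquad Y=K+H+z^2 .
\end{equation}
With $\sigma=-\av\Phi$ we have $\ell=2t\sigma$. Also $\mathcal Tz=\Phi+Y$. By Lemma \ref{shape} the following derivatives are nonnegative:
\begin{equation}
G'=zy,\quad H'=zy-y',\quad K'=(y+c)L+zN',\quad(\Phi-4G)'=6zc,\quad(z^2-G)'=zy+2zc .
\label{mono}
\end{equation}

\begin{lemma}
\label{cone}
If $r\le\theta$ and $\ell\le\kappa$, then
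\begin{equation}
\epsilon>1/4\qquad\mbox{and}\qquad Z\ge7\kappa/2 .
\label{good}
\end{equation}
\end{lemma}

\pf Suppose that $\epsilon\le1/4$. Let $\mu=1/(1+\epsilon)\in[4/5,1]$ and $A=\mu Z$. Lemmas \ref{comp} and \ref{marg} give $A\ge1+2\delta$, so $Z\ge1$. From $N\ge b/Z$ and $b\le\mu z$ we get $L\ge\eta z$, where $\eta=1-\mu+\mu^2/A$.

The inequality $H\ge H(0)$ reads $y+c\le c_0/\mu+\frac12z^2-\frac32(c_0-c)$. Put $\rho=\av{c_0-c}/\av{z^2}$, which lies in $[0,\mu]$ by (\ref{c0c}). Using $\av{y+c}=\av{zL+3z^2}$ we obtain
\[
\big(\tfrac52+\eta+\tfrac32\rho\big)\av{z^2}\le c_0/\mu,\qquad c_0-\sigma=(2+\rho)\av{z^2}.
\]
Therefore
\[
\ell\ge\frac{2A}{\mu^2}\Big(\mu-\frac{2+\rho}{5/2+\eta+3\rho/2}\Big).
\]
The right side is monotone in $\rho$. Its values at $\rho=\mu$ and at $\rho=0$ are
\[
\frac{A\,(1+5/\mu-4/\mu^2)+2\mu}{7/2+\mu/2+\mu^2/A}\ge\frac{A+1.6}5\ge0.52+0.4\,\delta,
\]
\[
\frac{A\,(7/\mu-2-4/\mu^2)+2\mu}{7/2-\mu+\mu^2/A}\ge\frac{A/2+1.6}{3.5}\ge0.6+\tfrac27\,\delta .
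\]
By (\ref{kap}) this contradicts $\ell\le\kappa$. So $\epsilon>1/4$.

Lemma \ref{comp} now applies with $\mu=4/5$. The second bound in (\ref{Abound}) gives $Z\ge\frac74+\frac52\delta\ge\frac72\kappa$. \epf

\begin{lemma}
\label{curv}
If (\ref{good}) holds and $\ell=\kappa$, then $t^2D_2>\kappa(1+\kappa)D$.
\end{lemma}

\pf {\it Step 1: an identity.} Let $\Psi=L^2-N'+2G-4H$. Expanding both sides, one checks that
\begin{align*}
(4z^2-2y-2c)^2-48cz^2+6c^2&=4zH'+\Phi\Psi-\mathcal T\big[(L-3z)\Phi+\Phi'\big],\\
\Psi&=\mathcal T(L-3z)+4\Phi+2y .
\end{align*}
The left side of the first line averages to $D_2/D$. Since $\av{zH'}=\Cov(\Phi+Y,H)$, we obtain Lopatto's identity \cite{Lopatto26}:
\[
\frac{D_2}{2D}-2\sigma^2+\sigma\av y=R\equiv R_0+\tfrac12\Cov(\Phi,L^2-N'),\qquad
R_0=2\,\Cov(Y,H)+\Cov(\Phi,G).
\]
In the SK model one needs only the sign of $R$. Here $\sigma=\kappa/(2t)>0$, and the claim is $R>\sigma(\av y+1/t)$. As $\av y+1/t\le\av{L'}=\av{L^2+3zL}$, it suffices to prove
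\begin{equation}
R>\sigma\av{L^2+3zL}.
\label{goal}
\end{equation}

{\it Step 2: two bounds on $R_0$.} Nondecreasing functions have nonnegative covariance. So (\ref{mono}) gives $R_0\ge\Cov(\Phi,G)$. Next, $\Cov(\Phi+Y,G)=\av{z^2y}$ and $y=G-H$ give
\[
\Cov(Y,H)+\Cov(\Phi,G)=\av y\av{z^2}-\Cov(K+H,G-H)\ge\av y\av{z^2}-\Cov(K+H,G).
\]
By (\ref{mono}), $\Cov(Y,H)\ge\Cov(G,H)$ and $\Cov(K,G)\le\frac14\Cov(K,\Phi)$. Hence also
\[
R_0\ge\av y\av{z^2}-\tfrac14\Cov(\Phi,K).
\]
Put $\xi=\av{zL}/\av{z^2}$. Since $L\ge k\ge z/5$, we have $\xi\ge1/5$. Combine the two bounds on $R_0$ with weights $1-\nu$ and $\nu$, where $\nu=\min(2\xi,4/5)$. The functions $-N'$, $G$ and $G-k^2/2$ are nondecreasing, and $1-3\nu/4\ge2/5$. We get
\begin{equation}
R\ge\nu\av y\av{z^2}+\Cov(\Phi,g),\qquad g=\tfrac12L^2-\tfrac\nu4zL+\tfrac15k^2 .
\label{Rg}
\end{equation}

{\it Step 3: the remaining covariance.} From $\av{L^2}\ge\xi^2\av{z^2}$ and $\nu\le2\xi$ we have $\av g\ge0$. The ratio $g/b^2$ is a polynomial in $N/b$ and $k/b$. Its two partial derivatives are at least $\frac45k/b-\frac15\ge0$. So $g/b^2$ is nondecreasing in $h$. The same is true of $(\Phi+c_0)/b^2$.

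If $F/b^2$ is nondecreasing, then $F-b^2\av F/\av{b^2}$ has mean zero and changes sign at most once, from negative to positive. Its covariance with any nondecreasing function is therefore nonnegative. Apply this first to $g$ and then to $\Phi+c_0$:
\[
\Cov(\Phi,g)\ge(c_0-\sigma)\,\av g\,\frac{\Cov(b^2,b^2)}{\av{b^2}^2}.
\]
The density of the variable $b$ is proportional to $PC$, which decreases. By Khinchin's representation \cite{Feller}, $b$ is a uniform variable on $[0,1]$ times an independent one. Thus $\av{b^4}\ge\frac95\av{b^2}^2$. Finally (\ref{good}) means $c_0\ge7\sigma$, so
\[
\Cov(\Phi,g)\ge\tfrac{24}5\,\sigma\av g .
\]

{\it Step 4.} By (\ref{c0c}), $6\sigma\le c_0-\sigma\le\frac{14}5\av{z^2}$. Since $\av Y=\sigma$, it follows that
\[
\av y=(1+\xi)\av{z^2}-\sigma\ge\sigma\,(8+15\xi)/7 .
\]
Inserting these bounds into (\ref{Rg}) gives
\[
\frac{R-\sigma\av{L^2+3zL}}{\sigma\av{z^2}}\ge\nu\,\frac{8+15\xi}7+1.4\,\xi^2-(3+1.2\,\nu)\,\xi+0.038 .
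\]
For $1/5\le\xi\le2/5$ the right side equals $(23\xi^2-5\xi)/7+0.038>0$. For $\xi\ge2/5$ it exceeds $1.4\,\xi^2-2.25\,\xi+0.95$, which has negative discriminant. This proves (\ref{goal}). \epf

Now put $\Delta=tD-\theta\Gamma$. Then
\begin{equation}
\frac d{dt}\ln\frac\Gamma Q=\frac\Delta{t\Gamma},\qquad\dot\Delta=(\kappa-\ell)D .
\label{Delta}
\end{equation}
A stable solution has $\Delta\le0$ on $\supp dx$. Where $x$ is constant and $\dot\Delta=0$, we have $t\ddot\Delta=t^2D_2-\kappa(1+\kappa)D$.

\begin{lemma}
\label{gap}
Let $x$ be constant on $(s,s')$, with $s>0$. If $\Delta(s)\le0$ and $\Delta(s')\le0$, then $\Delta<0$ on $(s,s')$.
\end{lemma}

\pf On this interval $\dot c_0=c_0y_0$. The bound $y'\le zy$ gives $y''(0)\le(y_0+c_0)y_0$, so (\ref{My}) yields $\dot y_0\ge y_0^2$. Hence $\epsilon$ and $Z$ are nondecreasing in $t$.

If the claim fails, there is $u\in[s,s')$ with $\Delta(u)=0$ and $\dot\Delta(u+)\ge0$. By Lemma \ref{cone}, (\ref{good}) holds at $u+$, and therefore up to $s'$. By Lemma \ref{curv}, $\ddot\Delta>0$ at every zero of $\dot\Delta$ in $[u,s')$. So $\dot\Delta>0$ on $(u,s')$. This gives $\Delta(s')>0$, a contradiction. \epf

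\noindent{\it Proof of Theorem \ref{th3}(a).} The argument applies at any temperature. By Lemma \ref{gap} and (\ref{Delta}), $\Gamma/Q$ would decrease strictly across a gap of $\supp dx$. But it equals $1$ at both ends. Hence $\supp dx=[t_0,t_1]$.

If $t_0<t_1$, then $\Delta=0$ on this interval, so $x=\lambda$ on $[t_0,t_1)$. By (F2) and induction, $x$ is smooth there. From $\ddot\Delta=0$ and (\ref{D2}),
\[
2\dot x\int PC^3=D_2-\kappa(1+\kappa)D/t^2 ,
\]
which is positive by Lemmas \ref{cone} and \ref{curv}. At $t_1-$ we have $1/(1+\epsilon)=x_P$, so $x_P<4/5$. The sharper bound $x_P<2/3$ is obtained after eq.~(\ref{top}) below. \epf

For $t>t_1$ we have $x=1$ and $\epsilon=0$. By Lemma \ref{cone}, $\Delta\le0$ then forces $\dot\Delta<0$. So every stable solution satisfies
\begin{equation}
\Gamma<Q\qquad\mbox{on }(t_1,\bar t\,].
\label{after}
\end{equation}

\section{The Transition Temperature $T_*$}
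\label{tstar}

\subsection{Uniqueness}

Let $\hat\ell(m,t)$ be the value of $\ell$ just before a single jump at $t$. On the marginal line, $\lambda-m$ has the sign of $\kappa-\hat\ell$. With $S=\cosh^{-2}h$, eq.~(\ref{rec}) for $j=2$ gives
\begin{equation}
\hat\ell=t\,\big[(4+2m)\av S-4\big]
=\frac{2t\,(4m-m^2-2)}{5-m}+\frac{(4+2m)(1-v)}{(4-m)(5-m)} .
\label{ell}
\end{equation}
The mean $\av S$ decreases with $t$, so $t\,\partial_t\hat\ell\le\hat\ell$.

Here $\mathcal Tz=hz/t+(5-m)z^2-1$. Taking its mean, and its covariance with $\ln\cosh h$, we find $\av{z^2}\le(5-m)^{-1}$ and $\Cov(z^2,\ln\cosh h)\le(5-m)^{-2}$. Since $S=1-z^2$,
\begin{equation}
\frac{\partial_m\hat\ell}t\ge\frac{2(4-m)}{5-m}-\frac{4+2m}{(5-m)^2}.
\label{ellm}
\end{equation}
The right side is positive for $m\le1$ and exceeds $5/4$ for $m\le2/3$.

\medskip
\noindent{\it Proof of Theorem \ref{th1}(b).} We first locate the zeros of $\kappa-\hat\ell$ on the marginal line.

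If $m\le2-\sqrt2$, then (\ref{ell}) gives $\hat\ell<1/2\le\kappa$. If $m\ge4/5$, then $\epsilon\le1/4$, and Lemma \ref{cone} gives $\hat\ell>\kappa$.

Let $2/3\le m\le4/5$ and $t\ge t_G(m)$. Then $4m-m^2-2\ge m^2/2$. By (\ref{Abound}) and (\ref{v}), $A\ge\frac76+2\delta$, $t\ge35/16$ and $v<0.22$. Therefore
\begin{equation}
\hat\ell\ge\tfrac6{13}\big(\tfrac7{12}+\delta\big)+\tfrac{24}{65}\times0.78>0.52+0.4\,\delta>\kappa .
\label{mid}
\end{equation}
So a zero exists, and every zero has $2-\sqrt2<m<2/3$.

At a zero, (\ref{Abound}) and (\ref{v}) give $t\ge27/8$, $A\ge1.31+2\delta$ and $v<0.14$. Also $m(3-m)/(2-m)\ge1$ and $\hat r=\theta\ge(1-\delta)/2$. By (\ref{dt}) and (\ref{kap}),
\[
d_t\ge0.67+1.5\,\delta\ge1.34\,\kappa .
\]
Under the weight $\gamma_t\cosh^mh\tanh^2h$, the mean of $h^2$ is $t(d_t+2+v)$. Under the same weight, the mean of $\ln\cosh h$ is at least $d_m$. Since $\ln\cosh h$ is concave in $h^2$ and vanishes at $0$,
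\[
\frac{d_m}t\le\frac1t\ln\cosh\sqrt{t\,(d_t+2+v)}\le\frac8{27}\ln\cosh\sqrt{\frac{27}8\,(d_t+2.14)}\le0.6+0.17\,d_t .
\]
The last step uses the tangent at $d_t=0.67$, where the value is below $0.71$ and the slope is below $0.17$. Consequently $2\kappa\,d_m/t\le1.2\,\kappa+0.34\,d_t<\frac54d_t$.

Along the marginal line $dm/d\ln t=-d_t/(2d_m)$. At a zero we thus have
\[
\frac{d\hat\ell}{d\ln t}\le\kappa-\frac54\,t\,\frac{d_t}{2d_m}<0 .
\]
All zeros are crossed in the same direction, so there is exactly one. \epf

\subsection{Exclusion of other solutions above $T_*$}

\noindent{\it Proof of Theorem \ref{th2}.} Take a stable solution that is not 1RSB, at any temperature $T$. We show that $T<T_*$, by comparing it with the marginal 1RSB solution that has the same $t_1$.

Work at $t=t_1$ from the left. By section \ref{onset}, $x=x_P<4/5$, $r=\theta$ and $\ell=\kappa$. Moreover $B=\tanh h$ and $C=S$. The ratio $P/(\gamma_t\cosh^{x_P}h)$ has logarithmic derivative $-a\le0$. It is not constant: by (\ref{girs}) it tends to zero at infinity, since $dx$ has mass in $(0,t_1)$. So $P$ is more concentrated than the 1RSB law with parameter $x_P$, and
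\begin{equation}
\hat r(x_P,t)<r=\theta,\qquad\hat\ell(x_P,t)\le\ell=\kappa .
\label{top}
\end{equation}
In particular $t>t_G(x_P)$, and (\ref{mid}) shows that $x_P<2/3$.

Let $\mu<x_P$ be defined by $t_G(\mu)=t$. By (\ref{ellm}) and (\ref{top}), $\hat\ell(\mu,t)<\kappa$. Theorem \ref{th1}(b) then gives $\hat T(\mu,t)<T_*$.

It remains to show that $T\le\hat T(\mu,t)$. Let $\hat P\propto\gamma_t\cosh^\mu h$ be normalized. We have
\[
\big(\ln P/\hat P\big)'=B\,\big(x_P-\mu-a/B\big).
\]
By Lemma \ref{shape} this changes sign at most once, from positive to negative. So the set where $P\ge\hat P$ corresponds to an interval of values of $S$, with ends $0\le S_1<S_2\le1$. Hence
\[
\int(S-S_1)(S_2-S)\,(P-\hat P)\,dh\ge0 .
\]
Both laws satisfy $r=\theta$, which says that the mean of $tS^2+\theta S$ is $\theta$. Eliminating $S^2$, we obtain
\[
\big(S_1+S_2+\theta/t\big)\int S\,(P-\hat P)\,dh\ge0 .
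\]
Thus $\Gamma(t)\le\hat q(\mu,t)$. Since $T^2=p\,\Gamma(t)^{p-1}/(2t)$, we conclude that $T\le\hat T(\mu,t)<T_*$. \epf

\section{The FRSB Branch and its End Point}
\label{branch}

\subsection{Regular and terminal solutions}

Fix $T$. Call a stable solution {\it regular} if $\Delta(s)<0$ for some $s\in(0,t_0)$, and {\it terminal} otherwise.

\begin{lemma}
\label{term}
The terminal solutions are the marginal 1RSB solutions with $T\ge T_*$ and the FRSB solutions with $x_p=m$. They satisfy $\Gamma<Q$ on $(0,t_0)$, and $\Gamma\le Q$ everywhere.
\end{lemma}

\pf If $\Delta(t_0)<0$, the solution is regular. Let $\Delta(t_0)=0$. The derivative $\dot\Delta(t_0-)$ has the sign of $\lambda(t_0)-m$. If it is positive, the solution is again regular.

Otherwise $\Delta>0$ just to the left of $t_0$. When the derivative vanishes, this follows from Lemmas \ref{cone} and \ref{curv}. Lemma \ref{gap} then gives $\Delta>0$ on all of $(0,t_0)$.

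For FRSB solutions $\lambda(t_0)=x_p$, and for marginal 1RSB solutions Theorem \ref{th1}(b) applies. The statements about $\Gamma$ follow from (\ref{Delta}) and (\ref{after}). \epf

The equilibrium solution is also stationary in $m$, which means $\int_0^{t_0}(\Gamma-Q)\,dt=0$. It is therefore never terminal. For integer $p\ge3$, the equilibrium solution at $T_G$ is 1RSB and marginal (\cite{Zhou26}, Theorem 1.1 and Proposition 2.1). Lemma \ref{term} thus proves the ordering $T_G<T_*<T_d$ predicted in \cite{Rizzo13}.

To use convexity for solutions that do not minimize $\mathcal F$, we forbid small overlaps. Let $\mathcal K(m,s)$ be the compact convex set of order parameters equal to $m$ on $[0,s)$. By (F3), $\mathcal F$ has a unique minimizer on $\mathcal K(m,s)$. It is characterized by the fact that $dx$ is carried by the minima over $[s,\bar t\,]$ of
\[
V(t)=\int_t^{\bar t}(\Gamma-Q)\,dt' .
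\]
Rescaling the measure $dx$ maps $\mathcal K(m,s)$ onto $\mathcal K(m',s)$, and moves each element by at most $\bar t\,|m-m'|$. So the minimizer is continuous in $m$. The minimum is Lipschitz in $m$, with a constant independent of $s$.

By (\ref{after}), every stable solution is the minimizer on $\mathcal K(m,t_0)$. For fixed $m$ these sets are nested. Hence {\it two distinct stable solutions with the same $m$ have different values of $\mathcal F$}.

\begin{lemma}
\label{local}
Let $x^\circ$ be regular, with breaking point $m^\circ$. It has a neighborhood that contains exactly one stable solution for each $m$ close to $m^\circ$. This solution is regular and depends continuously on $m$.
\end{lemma}

\pf Take $s<t_0$ with $\Delta(s)<0$. By Lemma \ref{gap}, $\Delta<0$ on $[s,t_0)$, so $\Gamma>Q$ there. Thus $x^\circ$ is the minimizer on $\mathcal K(m^\circ,s)$. Choose a neighborhood $\mathcal U$ of $x^\circ$ on which
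\[
\Delta(s)<0,\qquad\Gamma(s)>Q(s),\qquad x(s)<1 .
\]
A stable solution in $\mathcal U$ has $s\notin\supp dx$ and $t_1>s$. Its support is connected, so $t_0>s$. It is therefore regular. By the argument just given, it is the minimizer on $\mathcal K(m,s)$.

Conversely, for $m$ close to $m^\circ$ this minimizer lies in $\mathcal U$. Then $\dot V(s)<0$ and $\dot V(\bar t)=1-\Gamma(\bar t)>0$. All minima of $V$ are thus interior, with $\dot V=0$ and $\ddot V\ge0$. These are the conditions (\ref{sol}). \epf

\subsection{Continuation to the end point}

We need an a priori bound. At $t=t_0$ we have $P\propto\gamma_te^{mf}$ and $0\le f'\le1$. Also $B(h)^2\le h\int_0^hC^2$. With $A=m^2t_0$, Fubini's theorem gives
\[
\frac\Gamma{tD}\le\sup_{h\ge0}\frac{\int_h^\infty uP(t,u)\,du}{t\,P(t,h)}
\le\sup_{w\ge-\sqrt A}e^{w^2/2}\int_w^\infty(u+\sqrt A)\,e^{-u^2/2}\,du
\le1+\sqrt{2\pi A}\,e^{A/2}.
\]
For a stable solution the left side is at least $p-1$. Therefore
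\begin{equation}
A_p\le m^2t_0<m^2\,\bar t .
\label{apriori}
\end{equation}
So $m$ and $t_0$ stay away from zero.

If stable solutions converge, each point of the limiting support is a limit of support points. By (F1), the conditions (\ref{sol}) pass to the limit. Hence, for any $m_1<1$, the stable solutions with $m\le m_1$ form a compact set, on which $m$ is continuous.

\medskip
\noindent{\it Proof of Theorem \ref{th3}(b) and (c).} For $T<T_*$ the marginal 1RSB solution is regular. By Lemma \ref{local} it extends uniquely to a maximal continuous family of regular solutions $x^{(m)}$, with $m\in(m_{end},m_G]$. By (\ref{apriori}), $m_{end}>0$. For $m<m_G$ there is no stable 1RSB solution, so $x^{(m)}$ is FRSB. By Lemma \ref{term} it has $x_p>m$.

As $m\downarrow m_{end}$ the family has limit points, and all of them are stable solutions. The function $\mathcal F[x^{(m)}]$ is Lipschitz, because locally it is the minimum over some $\mathcal K(m,s)$. All limit points thus share one value of $\mathcal F$, so they coincide. Call the limit $x^{(m_{end})}$.

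It is not regular, since Lemma \ref{local} would then extend the family. By Lemma \ref{term} it is FRSB with $x_p=m_{end}$.

Let $s$ be slightly larger than its $t_0$. For $m$ near $m_{end}$, the support of $dx^{(m)}$ begins before $s$. So
\[
x_p\le x^{(m)}(s)\to x^{(m_{end})}(s).
\]
Letting $s\downarrow t_0$ gives $x_p-m\to0$.

Any family with the listed properties is regular except at its last point, which is terminal. It therefore coincides with this one. This proves (b).

The smallest breaking point is attained, by compactness. By Lemma \ref{local}, a solution attaining it is terminal. Lemma \ref{term} gives (c). \epf

\subsection{Location of the end point}

\noindent{\it Proof of Theorem \ref{th4}.} The lower bound on $m$ is (\ref{apriori}).

For any order parameter, $C+xB^2$ has derivative $-2kC\le0$ and tends to $x$ at infinity. So $B'\ge m(1-B^2)$, which gives $B\ge\tanh mh$. The density $P$ belongs to a diffusion with odd drift $xB$, and $xB\ge m\tanh mh$ on $h>0$. By the comparison theorem, the modulus of this diffusion dominates that of the diffusion with drift $m\tanh mh$. The latter has density proportional to $\gamma_t\cosh mh$. Hence
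\[
\Gamma(t)\ge\hat q(1,m^2t).
\]
For a terminal solution $\Gamma\le Q$. So $\hat q(1,m^2t)\le Q(t)$ for all $t>0$, the case $t>\bar t$ being trivial. At $m^2t=t_G(1)$ this reads $T_d\le T/m$. The solution at $m_{end}$ is terminal, and (\ref{teff}) follows.

The same bound shows that all stable solutions with $m>T/T_d$ are regular. By compactness and Lemma \ref{local}, their number is finite and locally constant on $(T/T_d,1)$. Near $m=1$ it equals one, by Theorem \ref{th1}(a) and the bound $x_P<2/3$.

Finally let $p\to\infty$. Then $A_p\sim2\ln p$. By (\ref{qt}), $t\,\partial_t\ln\hat q=\hat r$ at $m=1$, so $T_d=\max_t\hat T(1,t)$. Since $1-\hat q(1,t)\le e^{-t/2}$, the choice $t=2\ln(p\ln p)$ gives
\[
T_d^2\ge(1-o(1))\,\frac p{4\ln p}.
\]
The two bounds in (\ref{teff}) are thus asymptotically equal.

At $T_*$, eq.~(\ref{ell}) gives $0<4m_*-m_*^2-2<5/(2t)$, and $t\ge2\delta\to\infty$. So $m_*\to2-\sqrt2$. Applying (\ref{teff}) at $T=T_*$ gives the same limit for $T_*/T_d$. \epf

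\section{Conclusions}
\label{concl}

For the Ising $p$-spin model in zero field with $p\ge3$, the condition $\lambda=m_G$ selects a single temperature $T_*$. This temperature has a global meaning: stable solutions other than 1RSB ones exist if and only if $T<T_*$. Below $T_*$, the branch that leaves the marginal point keeps its two plateaus until the first one closes. At that point the ratio $T/m$ obeys (\ref{teff}).

Some questions remain open. For $T<T_*$, uniqueness of the stable solution is proved globally for $m>T/T_d$, but only locally along the rest of the branch. I have not excluded further FRSB solutions with $m\le T/T_d$. In particular I have not shown that $m_{end}$ is the smallest breaking point of Theorem \ref{th3}(c), although the first plateau vanishes at both. The rate at which the plateau closes is also undetermined.

The proofs use the Ising boundary condition and the power-law form of $Q$, whereas the expansion of \cite{Rizzo13} near $T_d$ is meant for generic models. The link between the end point and aging remains a conjecture, as does the logarithmic relaxation predicted at $T_*$.

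\end{document}
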